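\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\z}{\mathbf z}
\newcommand{\cc}{\mathbf c}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Tests of Fit for Normality of a Long Autoregression:\\
Local Power and the Critical Order $n^{9/10}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study the Kolmogorov and $\omega^2$ tests for normality based on least squares residuals of a
stationary $AR(p)$ model. The order may grow with the sample size, subject to $p\le n^{1-\epsilon}$.
We prove that the residual empirical process has its classical limit, under the hypothesis and under
local alternatives, if and only if $p=o(n^{9/10})$. At the order $n^{9/10}$ an explicit extra shift
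appears, and above it both tests reject a true hypothesis with probability tending to one. Discarding
a vanishing fraction of the residuals restores the level and the local power in the whole range. No
smoothness of the alternative is needed.

\medskip
AMS {\bf Subject Classification:} Primary 62G10; secondary 62M10, 62G30, 60H07.

\section{Introduction}

This paper concerns the level and the local power of the Kolmogorov and omega-square tests for
normality of the innovations of an autoregression. Both tests are computed from residuals. We ask how
many lags can be fitted before the residuals cease to be a valid substitute for the innovations.

For a fixed order the theory is well developed. The null limit of the residual empirical process was
found in \cite{B82,B83}, and for arbitrary characteristic roots in \cite{EN}. The local power against
a simple hypothesis was obtained in \cite{B19}. Our starting point is the theorem announced by Boldin
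in \cite{B20}. It gives the local power of the normality tests for a fixed order, against mixture
alternatives whose contaminating law has a Lipschitz density. The answer is the one known for
independent data \cite{Ch,Du}. Related expansions are proved in \cite{B21}.

Autoregressions of infinite order were considered under the hypothesis by Kreiss \cite{Kr} and by Lee
and Wei \cite{LW}; the latter paper tests normality by fitting a slowly growing number of lags. For
linear regression with $p$ parameters, Chen and Lockhart \cite{CL} obtained the classical limit when
$p^3\log^2p=o(n)$. Mammen \cite{Ma} showed that for $p^2/n\to\infty$ the residual distribution
function is in general dominated by a bias towards the law on which the estimator is modelled. We
know of no published limit theorem for the residual process of an autoregression with $p$ of order
$n^{1/2}$ or larger.

Mammen's result suggests that least squares with normal errors is a special case, since the leading
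bias then amounts to a change of scale. We show that in autoregression the conclusion of \cite{B20}
in fact holds for $p=o(n^{9/10})$, and that this condition is necessary. The obstruction is an end
effect. About $p$ residuals at each end of the sample have a variance which is too small by a
quantity of order $(p/n)^2$. The residuals therefore resemble a scale mixture of normal laws, with
excess kurtosis of order $(p/n)^5$, and the tests detect this when $(p/n)^5$ reaches $n^{-1/2}$. We
compute the resulting shift exactly and show how to remove it. We also dispense with the smoothness
assumption of \cite{B20}.

The usual method of proof, uniform linearization in the parameter, is not used when $p$ grows.
Instead we write the empirical process as a Gaussian divergence by means of Stein's equation. This
draws on the Malliavin--Stein method of Nourdin and Peccati \cite{NP} and on second order Poincar\'e
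inequalities \cite{Cha}; variance bounds for divergences were applied to high-dimensional regression
in \cite{BZ}. Variances of residuals are computed by Wick's formula, with kernel bounds in the manner
of Dahlhaus \cite{Da}.

Section 2 introduces the model and the statistics, Section 3 states the results, and Section 4
contains the proofs.

\section{The model and the test statistics}

We observe $v_{1-p},\dots,v_n$ from the stationary solution of
\begin{equation}\label{model}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\qquad t\in\mathbb Z .
\end{equation}
The $\e_t$ are i.i.d.\ with distribution function (d.f.) $G$, mean zero and finite positive variance.
The order $p$ and the unknown parameters $\bm\beta=(\beta_1,\dots,\beta_p)^T$ and $\nu$ may depend on
$n$. We allow $\beta_p=0$, so the model may be overfitted. Put
\[
Q(\zeta)=1-\beta_1\zeta-\dots-\beta_p\zeta^p,\qquad Q^*(\zeta)=\zeta^pQ(1/\zeta),\qquad
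1/Q(\zeta)=\sum_{j\ge0}\gamma_j\zeta^j ,
\]
where $Q$ has no zeros in the closed unit disc. Then $u_t:=v_t-\E v_t=\sum_{j}\gamma_j\e_{t-j}$. Let
$\Phi$ and $\varphi$ be the standard normal d.f.\ and density. The hypothesis is
\[
H_0:\quad G(x)=\Phi(x/\sigma_0)\ \text{ for some }\sigma_0>0 .
\]

Let $\hat u_t=v_t-n^{-1}\sum_{j=1}^nv_j$. The residuals are
\[
\hat\e_t=\hat u_t-\hat\beta_1\hat u_{t-1}-\dots-\hat\beta_p\hat u_{t-p},\qquad t=1,\dots,n,
\]
where $\hat{\bm\beta}$ is the least squares estimator, which minimizes $\sum_t\hat\e_t^2$. {\em If $p$
stays bounded, then in all our results $\hat{\bm\beta}$ may be any estimator with
$\hat{\bm\beta}-\bm\beta=O_P(n^{-1/2})$.} Thus the setting of \cite{B20} is included.

Let $\hat G_n$ be the empirical d.f.\ of the residuals and $\hat s_n^2=n^{-1}\sum_t\hat\e_t^2$. The
residual process and the test statistics are
\[
V_n(s)=n^{1/2}\big[\hat G_n(\hat s_n\Phi^{-1}(s))-s\big],\qquad
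\hat D_n=\sup_{0\le s\le1}|V_n(s)|,\qquad \hat\omega_n^2=\int_0^1V_n^2(s)\,ds .
\]
Let $V$ be the continuous centred Gaussian process on $[0,1]$ with covariance
\[
\min(s,s')-ss'-\varphi(x)\varphi(x')-\tfrac12xx'\varphi(x)\varphi(x'),\qquad
x=\Phi^{-1}(s),\quad x'=\Phi^{-1}(s').
\]
For fixed $p$ and $\bm\beta$ this is the limit of $V_n$ under $H_0$ \cite{B83}. The tests of nominal
level $\alpha\in(0,1)$ reject when $\hat D_n$, respectively $\hat\omega_n^2$, exceeds the
$(1-\alpha)$-quantile of $\sup|V|$, respectively $\int V^2$.

\section{The problem and the main results}

We seek the limit of $V_n$, for growing $p$, under the local alternatives of \cite{B20}:
\[
H_{1n}:\quad G(x)=(1-n^{-1/2})\Phi(x/\sigma_0)+n^{-1/2}H(x),
\]
where $H$ is a fixed d.f. The choice $H(x)=\Phi(x/\sigma_0)$ gives $H_0$.

\medskip
{\bf Condition (i).} The d.f.\ $H$ has mean zero and finite variance $\sigma_H^2$.

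\medskip
{\bf Condition (ii).} There are constants $\epsilon_0>0$ and $M<\infty$ such that, for all large $n$,
$1\le p\le n^{1-\epsilon_0}$ and $M^{-1}\le|Q(\zeta)|\le M$ for $|\zeta|\le1$.

\medskip
The bounds on $Q$ keep the spectral density away from zero and infinity. They hold for every fixed
stationary autoregression, however many superfluous lags are fitted.

With $x=\Phi^{-1}(s)$, put
\[
\delta(s)=H(\sigma_0x)-s+\frac12x\varphi(x)\Big(\frac{\sigma_H^2}{\sigma_0^2}-1\Big),\qquad
\psi(s)=\varphi'''(x)=(3x-x^3)\varphi(x).
\]
The theorem of \cite{B20} asserts that $V_n\to V+\delta$ in $D[0,1]$ if $p$ and $\bm\beta$ are fixed,
Condition (i) holds, and $H$ has a Lipschitz density. To describe the general case, define $b_k$ and
$\rho_j$ by
\[
B(\zeta):=\frac{Q^*(\zeta)}{Q(\zeta)}=\sum_{k\ge0}b_k\zeta^k,\qquad
-\frac{\zeta Q'(\zeta)}{Q(\zeta)}=\sum_{j\ge1}\rho_j\zeta^j ,
\]
and set
\begin{equation}\label{Delta}
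\Delta_t=\sum_{k\ge0}b_k^2(k^2-t^2)_+-\sum_{j\ge t}\rho_j^2,\qquad
\lambda_n=\frac1{4n^{9/2}}\sum_{t\ge1}\Delta_t^2 .
\end{equation}
For example, $\Delta_t=(p^2-t^2)_+$ when $\bm\beta=0$.

\begin{Theorem}
Let $H_{1n}$ and Conditions (i), (ii) hold.

{\rm(a)} If $H$ is continuous, then on a suitable probability space there are processes
$V_n^\circ\xrightarrow{D[0,1]}V$ such that
\[
\sup_s\big|V_n(s)-V_n^\circ(s)-\delta(s)-\lambda_n\psi(s)\big|=o_P(1+\lambda_n).
\]

{\rm(b)} With a constant $C$ depending only on $M$,
\[
\tfrac2{15}p^5-\tfrac14p^4\le n^{9/2}\lambda_n\le Cp^5 .
\]
If $p\to\infty$ and $\sum_jj^2\beta_j^2=o(p^2)$, then $\lambda_n\sim\frac2{15}p^5n^{-9/2}$.

Consequently, for continuous $H$,
\[
V_n\xrightarrow{D[0,1]}V+\delta\quad\text{if and only if}\quad p=o(n^{9/10}).
\]
\end{Theorem}

For the test statistics even continuity of $H$ is superfluous.

\begin{Corollary}
Let $H_{1n}$ and Conditions (i), (ii) hold. If $\lambda_n\to\lambda<\infty$, then
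\[
\hat D_n\xrightarrow{d}\sup_s|V(s)+\delta(s)+\lambda\psi(s)|,\qquad
\hat\omega_n^2\xrightarrow{d}\int_0^1[V(s)+\delta(s)+\lambda\psi(s)]^2ds .
\]
This holds with $\lambda=0$ if $p=o(n^{9/10})$, and with $\lambda=2c^5/15$ if $p\sim cn^{9/10}$ and
$\sum_jj^2\beta_j^2=o(p^2)$. If $p/n^{9/10}\to\infty$, both statistics tend to infinity in
probability.
\end{Corollary}

\begin{Corollary}
Let $H_0$ and Condition (ii) hold. The rejection probability of either test tends to $\alpha$ if and
only if $p=o(n^{9/10})$. It tends to one if $p/n^{9/10}\to\infty$.
\end{Corollary}

The necessity here does not rest on a special choice of coefficients. It holds for every sequence of
coefficients satisfying Condition (ii).

The shift $\lambda_n\psi$ can be removed without estimating it. Choose integers $k_n$ with
\begin{equation}\label{kn}
k_n/(p\log n)\to\infty,\qquad k_n=o(n).
\end{equation}
Estimate $\bm\beta$ from the whole sample, but keep only the residuals with $k_n<t\le n-k_n$.
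Standardize them by their own sample mean and standard deviation, and let $\tilde G_n$ be the
empirical d.f.\ of the standardized values. Put
$\tilde V_n(s)=(n-2k_n)^{1/2}[\tilde G_n(\Phi^{-1}(s))-s]$.

\begin{Theorem}
Let $H_{1n}$, Conditions (i), (ii) and \eqref{kn} hold. Then
\[
\sup_s|\tilde V_n(s)|\xrightarrow{d}\sup_s|V(s)+\delta(s)|,\qquad
\int_0^1\tilde V_n^2(s)\,ds\xrightarrow{d}\int_0^1[V(s)+\delta(s)]^2ds .
\]
If $H$ is continuous, then also $\tilde V_n\xrightarrow{D[0,1]}V+\delta$.
\end{Theorem}

So with up to $n^{1-\epsilon_0}$ estimated coefficients one can keep the classical critical values and
the local power available for independent data. We make no claim for $p$ proportional to $n$ or, when
$p\to\infty$, for estimators other than least squares. An extension to $AR(\infty)$ processes is noted
at the end of Section 4.

\section{Proofs}

\subsection{Notation and standard facts}

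By scale invariance we take $\sigma_0=1$. Put
\[
\kappa=p/n,\qquad \eta=\max(\kappa^{1/2},n^{-1/4}).
\]
Both are bounded by a negative power of $n$. Constants $C,c>0$ do not depend on $n$. Until the last
step of Section 4.6 the estimator is least squares.

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_{\HS}$ for the Euclidean, operator and Hilbert--Schmidt
norms. For a summable sequence $y$ let $\|y\|_*=\sup_\theta|\sum_ty_te^{it\theta}|\ge|y|$. If $y\circ g$
denotes the convolution of $y$ and $g$ restricted to an interval of length at most $2n$, then
Parseval's identity and the $L^1$ bound for the Dirichlet kernel give
\begin{equation}\label{conv}
|y\circ g|\le\min(\|y\|_*|g|,\ |y|\,\|g\|_*),\qquad \|y\circ g\|_*\le C\log n\,\|y\|_*\|g\|_* .
\end{equation}
By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $2n$ is at
most twice its maximum over $Cn$ equally spaced points.

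Let $\z$ be a standard Gaussian vector, $\z'$ an independent copy, and
$\z^s=s\z+\sqrt{1-s^2}\,\z'$. For a vector field $\Xi$ put $\nabla^*\Xi=\z^T\Xi-\operatorname{div}\Xi$.
We use the following facts \cite{Nu,NP,LT}. They hold for $q\ge2$, with constants independent of the
dimension, for locally Lipschitz functions whose derivatives grow at most polynomially.

\begin{itemize}
\item[(G1)] Poincar\'e's inequality: $\E|F-\E F|^q\le C_q\E|\nabla F|^q$.
\item[(G2)] Meyer's inequality: $\E|\nabla^*\Xi|^q\le C_q(\E|\Xi|^q+\E\|\nabla\Xi\|_{\HS}^q)$.
\item[(G3)] $\E|F|^q\le C_q(\E|F|^2)^{q/2}$ if $F$ is a polynomial of bounded degree, or a norm of an
affine function of $\z$.
\item[(G4)] If $F$ is a centred polynomial and $\Gamma=\int_0^1\E[(\nabla F)(\z^s)\mid\z]\,ds$, then
$\nabla^*\Gamma=F$.
\end{itemize}

\subsection{The polynomial $Q$. Proof of Theorem 1(b)}

By Bernstein's inequalities, $|Q'|\le eMp$ and $|Q^*|\le eM$ for $|\zeta|\le1+1/p$. Hence
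$|Q|\ge1/(2M)$ for $|\zeta|\le1+c/p$. Parseval's identity on the boundary of this disc gives
\begin{equation}\label{decay}
|\gamma_j|\le Ce^{-cj/p},\qquad \sum_kb_k^2e^{ck/p}\le C,\qquad
\sum_{j\ge1}\rho_j^2e^{cj/p}\le Cp^2 .
\end{equation}
Therefore, with a smaller $c$,
\begin{equation}\label{Ddecay}
|\Delta_t|\le Cp^2e^{-ct/p},
\end{equation}
which proves the upper bound on $\lambda_n$.

Put $\rho_0=p$ and $\rho_{-j}=\rho_j$. On the unit circle $|B|=1$ and
$\zeta B'/B=\sum_{j\in\mathbb Z}\rho_j\zeta^j$. Thus
\[
\sum_kb_k^2=1,\qquad\sum_kkb_k^2=p,\qquad\sum_kk^2b_k^2=p^2+2\sum_{j\ge1}\rho_j^2 .
\]
It follows that $\Delta_t\ge p^2-t^2$. Since $\sum_{t=1}^p(p^2-t^2)^2\ge\frac8{15}p^5-p^4$, the lower
bound follows. Finally, if $\sum j^2\beta_j^2=o(p^2)$, then
$\sum b_k^2(k-p)^2=2\sum_{j\ge1}\rho_j^2\le2M^2\sum j^2\beta_j^2=o(p^2)$. Hence
$\Delta_t=(p^2-t^2)_++o(p^2)$ uniformly in $t$. Together with \eqref{Ddecay} this gives
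$\sum\Delta_t^2\sim\frac8{15}p^5$ as $p\to\infty$. \qed

\medskip
Let $K$ be the covariance matrix of $p$ consecutive values of the autoregression with unit innovation
variance. Its eigenvalues lie in $[M^{-2},M^2]$. The Gohberg--Semencul (or Christoffel--Darboux)
formula \cite{GS} states that
\begin{equation}\label{CD}
\sum_{j,k=1}^p(K^{-1})_{jk}\zeta_1^{j-1}\zeta_2^{k-1}
=\frac{Q(\zeta_1)Q(\zeta_2)-Q^*(\zeta_1)Q^*(\zeta_2)}{1-\zeta_1\zeta_2}.
\end{equation}
Put $\ell_k(\theta)=\min(k,|e^{i\theta}-1|^{-1})$, so that $\int_0^{2\pi}\ell_k\le C\log n$ for
$k\le n$. At $(e^{i\theta},e^{i\theta'})$ the function \eqref{CD} is bounded by
$C\ell_p(\theta+\theta')$. In particular,
\begin{equation}\label{Kinv}
\|K^{-1}g\|_*\le C\log n\,\|g\|_*,\qquad g\in\mathbb R^p .
\end{equation}

\subsection{A polynomial approximation of the residuals}

For $y=(y_{1-p},\dots,y_n)$ let $U_t(y)=(y_{t-1},\dots,y_{t-p})^T$, let $U(y)$ be the $n\times p$
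matrix with rows $U_t(y)^T$, and let $\e(y)=(y_t-\bm\beta^TU_t(y))_{t=1}^n$. The vectors $U(y)g$,
$U(y)^Ta$ and $\e(y)$ are restricted convolutions (up to a reflection), so \eqref{conv} applies to
them. Fix an integer $N\ge3$ with $\eta^N\le n^{-5}$ and define
\begin{gather*}
r(y)=n^{-1}K^{-1}U(y)^T\e(y),\qquad W(y)=\Id-n^{-1}K^{-1}U(y)^TU(y),\\
d(y)=\sum_{k=0}^{N-1}W(y)^kr(y),\qquad R(y)=-U(y)d(y).
\end{gather*}
Each coordinate $R_t$ is an odd polynomial of degree at most $2N+1$.

Realize the innovations as $\e_t=(1-\chi_t)z_t+\chi_t\xi_t$. Here $z_t\sim\Phi$, $\xi_t\sim H$, the
$\chi_t$ are Bernoulli with mean $n^{-1/2}$, and all these variables are independent. Let
$u_t^0=\sum_j\gamma_jz_{t-j}$ and $\bar u=n^{-1}\sum_{t=1}^nu_t$, so that $\hat u_t=u_t-\bar u$. We
regard $u$, $u^0$, $\hat u$ as vectors indexed by $1-p,\dots,n$.

Let $\E_*$ denote expectation given all the $\chi_t$ and $\xi_t$. Under this conditioning $u$, $u^0$
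and $\hat u$ are affine functions of a finite standard Gaussian vector $\z=(z_1,\dots,z_n,\z^-)$,
where $\z^-$ consists of orthonormal linear functionals of $(z_t)_{t\le0}$. By Condition (ii) the
linear parts have norm at most $C$. Gradients are taken with respect to $\z$, and $e_t$ is the
coordinate vector of $z_t$.

Put $w=u-u^0$. The variables $\e_t-z_t$ are independent and centred, with variance $O(n^{-1/2})$.
Nemirovski's inequality \cite{DGVW} says that
$\E\|\sum_jX_j\|_\infty^2\le C\log k\sum_j\E\|X_j\|_\infty^2$ for independent centred vectors in
$\mathbb R^k$, $k\ge2$. It gives
\[
\E\|w\|_*^2\le Cn^{-1/2}\log n\sum_{j\le n}\big\|(\gamma_{t-j})_{t=1-p}^n\big\|_*^2\le Cn^{1/2}\log^3n ,
\]
because the terms with $j\ge-n$ are $O(\log^2n)$ by \eqref{conv}, and the others have a negligible
sum by \eqref{decay}. Next, the $j$-th coordinate of $nK(r(u)-r(u^0))$ is the martingale
$\sum_t[w_{t-j}\e_t+u^0_{t-j}(\e_t-z_t)]$, whose variance is $O(n^{1/2})$. Hence
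$\E|r(u)-r(u^0)|^2\le C\kappa n^{-1/2}$. By Markov's inequality, the event $\Omega_n$ on which
\[
\sum_{t=1}^n\chi_t\le2n^{1/2},\qquad \E_*\|w\|_*^2\le n^{1/2}\log^4n,\qquad
\E_*|r(u)-r(u^0)|^2\le\kappa n^{-1/2}\log n
\]
has probability tending to one.

We write $X\prec a_n$ if, for all $q\ge2$ and $\epsilon>0$,
\[
(\E_*|X|^q)^{1/q}\le C_{q,\epsilon}\,n^\epsilon a_n\quad\text{on }\Omega_n,
\]
uniformly in any indices on which $X$ depends. Such bounds can be added and multiplied, and they are
preserved by maxima over polynomially many terms.

\begin{Lemma}\label{inputs}
For $y=u^0$ and for $y=\hat u$,
\begin{equation}\label{in1}
\|y\|_*\prec n^{1/2},\qquad\|U_t(y)\|_*\prec\eta n^{1/2},\qquad\|r(y)\|_*\prec\eta,\qquad
\|W(y)\|\prec\eta .
\end{equation}
Moreover $\bar u\prec n^{-1/2}$, $|\hat u-u^0|\prec n^{1/4}$ and $|r(\hat u)-r(u^0)|\prec\eta n^{-1/4}$.
\end{Lemma}

\begin{proof}
Let $y=u^0$. At a fixed frequency the Fourier transforms of $y$, $U_t(y)$ and $U(y)^T\e(y)$ have
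second moments $O(n)$, $O(p)$ and $O(np)$. By (G3) and \eqref{Kinv} the first three bounds follow.

For the fourth, extend $y$ by zeros and let $\mathcal T=\sum_{t\in\mathbb Z}U_t(y)U_t(y)^T$, a Toeplitz
matrix. The terms with $t\notin[1,n]$ involve only the first $p$ or the last $p$ coordinates of $y$.
So $\|\mathcal T-U^TU\|\prec p$ by \eqref{conv}. Further,
\[
\|\mathcal T-\E\mathcal T\|\le\sup_\theta\Big|\sum_{|j|<p}e^{ij\theta}\sum_t(y_ty_{t+j}-\E y_ty_{t+j})\Big|
\prec(np)^{1/2},
\]
since for each $\theta$ this is a centred Gaussian quadratic form with variance $O(np)$. As
$\E U^TU=nK$, we obtain $\|W(u^0)\|\prec\eta$.

By (G3) and the definition of $\Omega_n$ we have $\|w\|_*\prec n^{1/4}$ and
$|r(u)-r(u^0)|\prec\eta n^{-1/4}$. Then \eqref{conv} and \eqref{Kinv} give $\|u\|_*\prec n^{1/2}$,
$\bar u\prec n^{-1/2}$ and $\|r(u)-r(u^0)\|_*\prec n^{-1/4}$. The $j$-th coordinate of
$nK(r(\hat u)-r(u))$ equals
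\[
-\bar u\sum_t\e_t-Q(1)\bar u\sum_tu_{t-j}+nQ(1)\bar u^2\prec1 .
\]
Hence $\|r(\hat u)-r(u)\|_*\prec\kappa$ and $|r(\hat u)-r(u)|\prec\eta n^{-1/2}$. Finally,
$\hat u_t-u_t^0=w_t-\bar u$, so $\|\hat u\|_*\prec n^{1/2}$ and $|\hat u-u^0|\prec n^{1/4}$, while both
$\|U_t(\hat u-u^0)\|_*$ and $\|U(\hat u-u^0)\|$ are at most
$C\log n\|w\|_*+(np)^{1/2}|\bar u|\prec\eta n^{1/2}$. The remaining assertions follow.
\end{proof}

At $y=\hat u$ we have $\hat{\bm\beta}-\bm\beta=(\Id-W)^{-1}r=d+(\Id-W)^{-1}W^Nr$, and $\e(\hat u)$ has
coordinates $\e_t-Q(1)\bar u$. By Lemma \ref{inputs} and the choice of $N$,
\begin{equation}\label{approx}
|\hat{\bm\beta}-\bm\beta-d(\hat u)|=O_P(n^{-4}),\qquad
\max_t|\hat\e_t+Q(1)\bar u-Y_t|=O_P(n^{-3}),
\end{equation}
where $Y_t:=\e_t+R_t(\hat u)$.

Let $J=\{1,\dots,n\}$ for Theorem 1 and $J=\{k_n+1,\dots,n-k_n\}$ for Theorem 2. Call a random vector
$a=a(\z)\in\mathbb R^n$ {\em admissible} if
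\[
a_t=a_0I(t\in J)+\pi_t(z_t)+a_t',\qquad |a'|\prec\eta n^{1/2},
\]
where the number $a_0$ and the functions $\pi_t$ do not depend on $\z$, $|a_0|\le C$,
$|\pi_t(x)|\le C(1+|x|)$ and $\E_*\pi_t(z_t)=0$.

\begin{Lemma}\label{deriv}
{\rm(a)} For $R=R(u^0)$ and for $R=R(\hat u)$,
\[
|\nabla R_t|\prec\eta,\qquad\|\nabla R\|\prec1,\qquad\|\nabla^2R_t\|\prec n^{-1/2},\qquad
\sum_{t=1}^n|(\nabla^2R_t)e_t|^2\prec\eta^2 .
\]
{\rm(b)} For $R=R(\hat u)$ and admissible $a$, uniformly in $s\in[0,1]$,
\[
\Big|\sum_ta_t(\z)(\nabla R_t)(\z^s)\Big|+\Big\|\sum_ta_t(\z)(\nabla^2R_t)(\z^s)\Big\|_{\HS}
\prec\eta n^{1/2}.
\]
{\rm(c)} $|R(\hat u)-R(u^0)|\prec\eta n^{1/4}$.
\end{Lemma}

\begin{proof}
The letter $L$ denotes random variables with $L\prec1$ which do not depend on the test vectors
$a,g,h,h'$. By \eqref{conv}, \eqref{Kinv} and \eqref{in1}, $\|Wg\|_*\le L\|g\|_*$. Hence
\begin{equation}\label{dstar}
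\|W^kr\|_*\prec\eta\quad(k<N),\qquad\|d\|_*\prec\eta .
\end{equation}
The scalar $g^Td(y)$ is a fixed linear combination of the multilinear forms
\[
n^{-k}g^TK^{-1}U(y^1)^TU(y^2)\cdots K^{-1}U(y^{2k-1})^T\e(y^{2k}),\qquad1\le k\le N,
\]
taken at $y^1=\dots=y^{2k}=y$. Such a form is bounded by $n^{-k}(C\log n)^{3k}$ times the Euclidean
norms of any two of its $2k+1$ arguments and the norms $\|\cdot\|_*$ of all the others. To see this,
cut the product between the two chosen arguments and apply the Cauchy--Schwarz inequality. Evaluate
each half from its outer end by \eqref{conv} and \eqref{Kinv}, using $\|\cdot\|_*$ until the chosen
argument is met and $|\cdot|$ afterwards. Writing $D$ for differentiation in $y$, we obtain
\begin{equation}\label{Dd}
|Dd[h]|\le Ln^{-1/2}|h|,\qquad
|g^TD^2d[h,h']|\le Ln^{-1}|h|\min(\|g\|_*|h'|,\ |g|\,\|h'\|_*).
\end{equation}
Taking for $h'$ the $n+p$ coordinate vectors, which have $\|h'\|_*=1$, we get
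\begin{equation}\label{DdHS}
\|D^2(g^Td)\|_{\HS}\le Ln^{-1/2}|g| .
\end{equation}
The derivatives of $R$ are
\begin{equation}\label{DR}
\begin{split}
-DR[h]&=U(h)d+U(y)Dd[h],\\
-D^2R[h,h']&=U(h)Dd[h']+U(h')Dd[h]+U(y)D^2d[h,h'] .
\end{split}
\end{equation}

(a) The first three bounds follow from \eqref{in1}, \eqref{dstar}, \eqref{Dd} and \eqref{DR}, since
$|U_t(h)|\le|h|$ and $|U(h)d|\le|h|\|d\|_*$. For the fourth let $h^t=\partial y/\partial z_t$. The
variables $u_{t-j}$ and $u^0_{t-j}$, $j\ge1$, do not depend on $z_t$, and
$|\partial\bar u/\partial z_t|\le Cn^{-1/2}$. So $|U_t(h^t)|\le C\eta$, and \eqref{DR} gives
\[
|(\nabla^2R_t)e_t|\le L\eta n^{-1/2}+C|Dd[h^t]| .
\]
Since $Dd$ has rank at most $p$, we have $\sum_t|Dd[h^t]|^2\le Cp\|Dd\|^2\prec\kappa$.

(b) The map $h\mapsto U(h)^Ta$ has Hilbert--Schmidt norm $p^{1/2}|a|$. By \eqref{dstar}--\eqref{DR}
the expression in (b) is therefore at most
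\[
L\big(\eta|a|+n^{-1/2}|U^Ta|\big),\qquad U=U(\hat u(\z^s)).
\]
Here $L\prec1$ because $\z^s$ has the law of $\z$, and $|a|\prec n^{1/2}$. It remains to show that
$|U^Ta|\prec\eta n$. The part $a'$ contributes at most $\|\hat u(\z^s)\|_*|a'|\prec\eta n$. Each of
the other two parts contributes $\prec n^{1/2}$ to each of the $p$ coordinates of $U^Ta$. For the
indicator this follows from \eqref{conv}. For the $\pi_t$ the $j$-th coordinate is
\[
\sum_tu_{t-j}(\z^s)\pi_t(z_t)-\bar u(\z^s)\sum_t\pi_t(z_t).
\]
Both sums are martingales for the filtration generated by $\z',\z^-,z_1,\dots,z_t$, with quadratic
variation $\prec n$, so Burkholder's inequality applies. As $(np)^{1/2}\le\eta n$, (b) is proved.

(c) By \eqref{conv} and Lemma \ref{inputs},
$|(W(\hat u)-W(u^0))g|\le Ln^{-1/2}|\hat u-u^0|\,\|g\|_*$. Telescoping the products $W^kr$ and using
\eqref{dstar}, we get $|d(\hat u)-d(u^0)|\prec\eta n^{-1/4}$. Thus
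\[
|R(\hat u)-R(u^0)|\le|\hat u-u^0|\,\|d(\hat u)\|_*+\|u^0\|_*|d(\hat u)-d(u^0)|\prec\eta n^{1/4}.
\qedhere
\]
\end{proof}

\subsection{The variances of the residuals}

\begin{Lemma}\label{var}
Let $\varsigma_t^2=\E(z_t+R_t(u^0))^2$. There are numbers $c_n$ such that, uniformly in $1\le t\le n$,
\[
\varsigma_t^2=c_n-n^{-2}(\Delta_t+\Delta_{n+1-t})+O\big((\kappa^3+n^{-1})\log^Cn\big).
\]
Under \eqref{kn}, $\varsigma_t^2$ is constant up to $O(n^{-1})$ for $k_n<t\le n-k_n$.
\end{Lemma}

\begin{proof}
{\em Step 1: diagrams.} Put $X_t=K^{-1/2}U_t(u^0)$, $\mathcal E=n^{-1}\sum_{j=1}^n(X_jX_j^T-\Id)$ and
$\varrho=n^{-1}\sum_{j=1}^nX_jz_j$. Then
\[
z_t+R_t(u^0)=z_t+\sum_{k=1}^N(-1)^kX_t^T\mathcal E^{k-1}\varrho .
\]
Number these terms $0,\dots,N$. The product of the terms $k$ and $l$, with $m=k+l\ge1$, is
\begin{equation}\label{chain}
(-1)^mn^{-m}\sum(z_{t_0}X_{t_0}^T)(X_{t_1}X_{t_1}^T)\cdots(X_{t_{m-1}}X_{t_{m-1}}^T)(X_{t_m}z_{t_m}),
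\end{equation}
with the following conventions. The brackets are called blocks. Block $k$ is {\em marked}, and
$t_k=t$. Every other block is centred by its mean, and its time is summed over $1,\dots,n$.

Each block has a left and a right Gaussian factor, called legs. By Wick's formula the mean of
\eqref{chain} is a sum over the pairings of the $2m+2$ legs in which no unmarked block is paired with
itself. A pairing splits the blocks into cycles. Its {\em order} $o$ is $m+1$ minus the number of
cycles, and $o\ge1$. Call it {\em alternating} if each pair joins a left leg and a right leg. We claim
that a pairing contributes
\begin{equation}\label{diag}
O(\kappa^o\log^Cn),\quad\text{and}\quad O(p^{-1}\kappa^o\log^Cn)\ \text{ if it is not alternating}.
\end{equation}

The filter taking $(z_t)$ to $(X_t)$ has transfer function
$\Psi(\theta)=K^{-1/2}(e^{-ij\theta})_{j=1}^p/Q(e^{-i\theta})$, and
$|\Psi(\theta)^T\Psi(\theta')|\le C\ell_p(\theta+\theta')$ by \eqref{CD}. Write each of the $m+1$
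covariances as an integral over a frequency. The legs, in the order of \eqref{chain}, then carry
frequencies $\theta_1,\dots,\theta_{2m+2}$, which are opposite within each pair. Summation over the
time of an unmarked block gives a factor bounded by $C\ell_n(\theta_j+\theta_{j+1})$, where $j,j+1$ are
its legs. The scalar product joining two neighbouring blocks gives a factor bounded by
$C\ell_p(\theta_j+\theta_{j+1})$. So we integrate, over $m+1$ free frequencies, $m$ factors $\ell_n$
and $m$ factors $\ell_p$, each evaluated at an integer linear form.

If all forms of the first kind vanish, at most one free frequency remains in each cycle. These forms
therefore have rank at least $o$. If all $2m$ forms vanish, then so does the sum of the two
frequencies of the marked block, because $\sum_j\theta_j=0$. Then $\theta_j=(-1)^{j-1}\theta_1$ for all
$j$. So the $2m$ forms have rank at least $m$, and rank $m+1$ unless the pairing is alternating.

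Choose $o$ independent forms of the first kind and complete them to $m$ independent forms, or to
$m+1$ in the nonalternating case. Linearly independent integer forms are independent and uniform
modulo $2\pi$. Hence each chosen factor integrates to $O(\log n)$ once the others are bounded by their
maxima. Up to logarithms the result is $n^{-m}(np)^mn^{-o}p^{-(m-o)}=\kappa^o$, with a further factor
$1/p$ in the nonalternating case. This proves \eqref{diag}.

A pairing in which the marked block is paired with itself does not depend on $t$. Any other pairing
either contributes only to the stated error, or is alternating and consists of one 2-cycle, one
3-cycle, or two 2-cycles.

\smallskip
{\em Step 2: the remaining diagrams.} We have $X_{t+1}=AX_t+\cc_1z_t$, where $A$ is similar to the
companion matrix of \eqref{model}. Thus $\E X_{t+j}X_t^T=A^j$ and $\operatorname{tr}A^j=\rho_j$ for
$j\ge0$. Also $\cc_j:=\E X_{t+j}z_t$ equals $A^{j-1}\cc_1$ for $j\ge1$ and vanishes for $j\le0$, and
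$\sum_j\cc_j\cc_j^T=\Id$. We need two identities, valid for $i\ge1$:
\begin{equation}\label{ids}
|\cc_i|^2=\sum_{k\ge i}b_k^2,\qquad\sum_{j\ge1}\rho_j\cc_i^T\cc_j=\rho_i .
\end{equation}
Since $\sum_j\cc_j\zeta^j=K^{-1/2}(\zeta^k)_{k=1}^p/Q(\zeta)$, formula \eqref{CD} gives
\[
\sum_{i,j\ge1}\cc_i^T\cc_j\zeta_1^{i-1}\zeta_2^{j-1}=\frac{1-B(\zeta_1)B(\zeta_2)}{1-\zeta_1\zeta_2}.
\]
The diagonal coefficients yield the first identity. The second holds because $\rho_j=g^T\cc_j$ for
$j\ge1$, with $g=K^{1/2}(k\beta_k)_{k=1}^p$.

An alternating pairing is a permutation of the blocks: the right leg of a block is paired with the
left leg of its image. Multiplying the covariances gives the following values, before summation over
the times and without the factor $(-1)^mn^{-m}$. Where $i,j$ occur, the value is zero unless
$i,j\ge1$.
\[
\begin{array}{c|c|l}
m&\text{permutation}&\text{value}\\ \hline
1&(01)&p\,I(t_0=t_1)\\
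2&(012)&\rho_{t_1-t_0}^2\,I(t_0=t_2)\\
2&(021)&|\cc_{\max(i,j)}|^2,\quad i=t_1-t_2,\ j=t_1-t_0\\
3&(03)(12)&\rho_{t_1-t_2}^2\,I(t_0=t_3)\\
3&(01)(23)&\rho_i\rho_j\,\cc_i^T\cc_j,\quad i=t_1-t_0,\ j=t_2-t_3\\
3&(02)(13)&(A^j\cc_i)^TA^i\cc_j=|\cc_{i+j}|^2,\quad i=t_1-t_3,\ j=t_2-t_0
\end{array}
\]
As $N\ge3$, each row occurs once with each choice of the marked block. The first row does not depend
on $t$. When $m=3$, an unmarked 2-cycle with gap $j$ has $(n-j)_+$ positions. In the last two rows we
replace this number by $n$. The error is $O(\kappa^3)$, by \eqref{decay}, \eqref{ids} and the
inequality $|\sum_ja_j\cc_j|^2\le\sum_ja_j^2$. All terms depending on $t$ now carry the factor
$n^{-2}$, which we omit.

Let $P_t=\sum_{1\le j\le n,\,j\ne t}\rho_{j-t}^2$. Up to terms free of $t$, the rows $(012)$,
$(03)(12)$ and $(01)(23)$ contribute $3P_t$, $-2P_t$ and, by \eqref{ids}, $-2P_t$. Their sum is
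\begin{equation}\label{rhopart}
-P_t=\text{const}+\sum_{j\ge t}\rho_j^2+\sum_{j\ge t'}\rho_j^2,\qquad t'=n+1-t .
\end{equation}

In the rows $(021)$ and $(02)(13)$ insert the first identity \eqref{ids}. The coefficient of $b_k^2$ is
the number of configurations of $(021)$ with $i,j\le k$, minus the number of configurations of
$(02)(13)$ with $i+j\le k$. By \eqref{decay} we may assume $k\le n/2$. Without the restriction of the
times to $[1,n]$ this coefficient would not depend on $t$, and no configuration violates the
restriction at both ends.

The left end removes configurations only if $t\le k$. In $(021)$ it removes $k^2-(t-1)^2$ for the mark
1, and $\binom{k-t+1}2$ for each of the marks 0, 2. In $(02)(13)$ it removes $\binom{k-t+1}2$ for each
of the marks 1, 2. The net loss is $k^2-(t-1)^2$.

The right end removes configurations only if $t'\le k$. In $(021)$ it removes $k(k-t'+1)$ for each of
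the marks 0, 2. In $(02)(13)$ it removes $\binom{k-t'+1}2$ for each of the marks 0, 3. The net loss is
$(k-t'+1)(k+t')$.

These two rows therefore contribute
\[
\text{const}-\sum_kb_k^2\big[(k^2-t^2)_++(k^2-t'^2)_+\big]+O(p).
\]
Adding \eqref{rhopart} proves the first assertion.

\smallskip
{\em Step 3: the interior.} By \eqref{decay}, the covariance of two legs at time distance $j$ is
$O(n^Ce^{-cj/p})$. If $k_n<t\le n-k_n$, then in every pairing the times of the marked cycle can be
summed over all of $\mathbb Z$, at a cost $O(n^Ce^{-ck_n/p})=O(n^{-1})$. By stationarity the result
does not depend on $t$.
\end{proof}

\subsection{The empirical process as a divergence}

Let $T=\{t\in J:\chi_t=0\}$ and $S=J\setminus T$. For $t\in T$ we have $Y_t=z_t+R_t(\hat u)$. Let $m_t$
and $\sigma_t^2$ be the mean and variance of $Y_t$ under $\E_*$. Since $R$ is odd,
$\E_*R_t(u^0)=0$. By (G1) and Lemma \ref{deriv}(a),(c),
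\begin{equation}\label{ms}
R_t(u^0)\prec\eta,\qquad|\sigma_t-1|+|\varsigma_t-1|\prec\eta,\qquad
\sum_{T}\big[m_t^2+(\sigma_t-\varsigma_t)^2\big]\prec\eta^2n^{1/2};
\end{equation}
the last sum is at most $\E_*|R(\hat u)-R(u^0)|^2$. Let $m$ and $\sigma^2$ be the averages of $m_t$ and
$\sigma_t^2$ over $T$. Put
\[
\tilde Y_t=(Y_t-m)/\sigma,\qquad x_t=(m+\sigma x-m_t)/\sigma_t .
\]

\begin{Lemma}\label{stein}
We have $\sum_T(\tilde Y_t-z_t)\prec\eta n^{1/2}$, $\sum_T(\tilde Y_t^2-z_t^2)\prec\eta n^{1/2}$, and
\begin{equation}\label{unif}
\sup_x\Big|\sum_T\big[I(\tilde Y_t\le x)-\Phi(x_t)-I(z_t\le x)+\Phi(x)\big]\Big|\prec(\eta n)^{1/2}.
\end{equation}
\end{Lemma}

\begin{proof}
By (G1) and \eqref{ms}, $\sum_T(\tilde Y_t-z_t)^2\prec\eta^2n$. Also $|S|\le2\eta^2n$ on $\Omega_n$.
So the vectors $(I(t\in T))_t$ and $(\tilde Y_tI(t\in T))_t$ are admissible. By Lemma \ref{deriv}(b)
with $s=1$, the first two sums in the statement have gradients $\prec\eta n^{1/2}$. Their means are $0$
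and $\sigma^{-2}\sum_T(m_t-m)^2$. Now (G1) proves the first two bounds.

Fix $x$; all bounds below are uniform in $x$. We have
\begin{equation}\label{xt}
|\Phi(x_t)-\Phi(x)|+|\varphi(x_t)-\varphi(x)|\le C(|m_t-m|+|\sigma_t-\sigma|),
\end{equation}
and the squares of the right sides have sum $\prec\eta^2n$.

For $t\in T$ let $Z_t=(Y_t-m_t)/\sigma_t$ and $F_t=Z_t-z_t$. Thus $\tilde Y_t\le x$ if and only if
$Z_t\le x_t$. The polynomials
\[
F_t=(R_t(\hat u)-m_t)/\sigma_t+(1/\sigma_t-1)z_t
\]
are centred and satisfy the four bounds of Lemma \ref{deriv}(a). In particular $F_t\prec\eta$. Let
$\Gamma_t$ correspond to $F_t$ as in (G4). Then
$\nabla\Gamma_t=\int_0^1s\,\E_*[(\nabla^2F_t)(\z^s)\mid\z]\,ds$. By Jensen's inequality the same four
bounds hold with $\Gamma_t$, $\nabla\Gamma_t$ in place of $\nabla F_t$, $\nabla^2F_t$.

Let $f_t(y)=[\Phi(\min(y,x_t))-\Phi(y)\Phi(x_t)]/\varphi(y)$. This function solves Stein's equation
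\[
f_t'(y)-yf_t(y)=I(y\le x_t)-\Phi(x_t),
\]
and $|f_t|\le1$, $|f_t'|\le1$; see \cite[Lemma 2.3]{CGS}. Integration gives
$\E_*f_t(z_t)=\varphi(x_t)$. Put
\[
\Xi=\sum_T\big[f_t(Z_t)(e_t+\Gamma_t)-f_t(z_t)e_t\big],\qquad
\tau_t=(e_t+\nabla F_t)^T(e_t+\Gamma_t).
\]
The nonconstant polynomial $Z_t$ has no atoms, so the chain rule applies to $f_t(Z_t)$. As
$\nabla^*(e_t+\Gamma_t)=Z_t$, we have
$\nabla^*[f_t(Z_t)(e_t+\Gamma_t)]=Z_tf_t(Z_t)-\tau_tf_t'(Z_t)$. Hence
\begin{equation}\label{key}
\sum_T\big[I(Z_t\le x_t)-I(z_t\le x_t)\big]=-\nabla^*\Xi+\sum_T(1-\tau_t)f_t'(Z_t).
\end{equation}

Integration by parts gives $\E_*\tau_t=\E_*Z_t^2=1$. Moreover
\[
\nabla\tau_t=(\nabla^2F_t)(e_t+\Gamma_t)+(\nabla\Gamma_t)(e_t+\nabla F_t),\qquad\text{so}\qquad
\sum_T|\nabla\tau_t|^2\prec\eta^2 .
\]
By (G3), (G1) and the Cauchy--Schwarz inequality, $\sum_T|1-\tau_t|\prec\eta n^{1/2}$.

We bound $\nabla^*\Xi$ by (G2). The vector $(f_t(Z_t)I(t\in T)/\sigma_t)_t$ is admissible: take
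$a_0=\varphi(x)$ and $\pi_t=(f_t-\varphi(x_t))I(t\in T)$, and use \eqref{xt} and $F_t\prec\eta$. Lemma
\ref{deriv}(b) and \eqref{ms} therefore give
\[
\Big|\sum_Tf_t(Z_t)\Gamma_t\Big|+\Big\|\sum_Tf_t(Z_t)\nabla\Gamma_t\Big\|_{\HS}\prec\eta n^{1/2}.
\]
In particular $|\Xi|\prec\eta n^{1/2}$. Next,
\begin{align*}
\nabla\Xi={}&\sum_T[f_t'(Z_t)-f_t'(z_t)]e_te_t^T
+\sum_Tf_t'(Z_t)\big[e_t\nabla F_t^T+\Gamma_te_t^T+\Gamma_t\nabla F_t^T\big]\\
&+\sum_Tf_t(Z_t)\nabla\Gamma_t .
\end{align*}
The matrices with columns $\nabla F_t$ and $\Gamma_t$ have Hilbert--Schmidt norm $\prec\eta n^{1/2}$
and operator norm $\prec1$. So the second sum, like the third, has Hilbert--Schmidt norm
$\prec\eta n^{1/2}$. For the first sum, Stein's equation gives
\[
|f_t'(Z_t)-f_t'(z_t)|\le(1+|z_t|)|F_t|+I(|z_t-x_t|\le|F_t|).
\]
For each $\epsilon>0$ the indicators add up to at most
$\sum_TI(|z_t-x_t|\le n^\epsilon\eta)+nI(\max_T|F_t|>n^\epsilon\eta)$. Their sum is thus
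$\prec\eta n$. Hence $\|\nabla\Xi\|_{\HS}\prec(\eta n)^{1/2}$, and \eqref{key} is
$\prec(\eta n)^{1/2}$.

The sum $\sum_T[I(z_t\le x_t)-\Phi(x_t)-I(z_t\le x)+\Phi(x)]$ has independent bounded centred terms,
and its variance is $\prec\eta n$ by \eqref{xt}. So it too is $\prec(\eta n)^{1/2}$. This proves
\eqref{unif} for a fixed $x$, and hence for the maximum over $x\in n^{-1}\mathbb Z\cap[-n,n]$. The
four sums in \eqref{unif} are monotone in $x$ and have the same limits at $\pm\infty$. The last three
vary by $\prec1$ between neighbouring grid points and on each half-line outside $[-n,n]$. The bound
therefore extends to all $x$.
\end{proof}

\subsection{Proofs of the theorems and corollaries}

We treat both theorems together. Put $\Lambda=\lambda_n$ for Theorem 1 and $\Lambda=0$ for Theorem 2.
Let $\e_t^*=(\hat\e_t+Q(1)\bar u-m)/\sigma$. By \eqref{approx},
$\max_t|\e_t^*-\tilde Y_t|=O_P(n^{-3})$.

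\smallskip
{\em Step 1: the shift.} We show that
\begin{gather}
\sup_x\Big|n^{-1/2}\sum_T\big[I(\e_t^*\le x)-I(z_t\le x)\big]-\Lambda\varphi'''(x)\Big|
=o_P(1+\Lambda),\label{A1}\\
\Big|\sum_T(\e_t^*-z_t)\Big|+\Big|\sum_T(\e_t^{*2}-z_t^2)\Big|+\sum_S(\e_t^*-\xi_t)^2
=o_P(n^{1/2}).\label{A2}
\end{gather}
Work on $\Omega_n$. Put $g_t=(m_t-m)/\sigma$ and $h_t=\sigma_t^2/\sigma^2-1$. Both sum to zero over
$T$, and by \eqref{ms} we have $\sum_Tg_t^2=o(n^{1/2})$ and $\max_T|h_t|\to0$. We claim that
\begin{equation}\label{h2}
\sum_Th_t^2=8n^{1/2}\Lambda+o\big(n^{1/2}(1+\Lambda)\big).
\end{equation}
For Theorem 2 this follows from \eqref{ms} and the last assertion of Lemma \ref{var}. For Theorem 1,
the vector $(\sigma_t^2-c_n)_{t\in T}$ differs from $-n^{-2}(\Delta_t+\Delta_{n+1-t})_{t\in T}$ by a
vector of squared norm $\prec\eta^2n^{1/2}+n\kappa^6$. Here
$n\kappa^6\le C\kappa n^{1/2}(1+\lambda_n)$ by Theorem 1(b). By \eqref{Ddecay} and $|S|\le2n^{1/2}$,
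the vector $n^{-2}(\Delta_t+\Delta_{n+1-t})_{t\in T}$ has mean $O(\kappa^3)$ and squared norm
$2n^{-4}\sum_{t\ge1}\Delta_t^2+o(n^{1/2})$. As $\sigma\to1$, \eqref{h2} follows from \eqref{Delta}.

Now $x_t=(x-g_t)/\sqrt{1+h_t}$. By Taylor's formula and the heat equation, uniformly in $x$,
\[
\Phi(x_t)=\Phi(x)-g_t\varphi(x)+\tfrac12h_t\varphi'(x)+\tfrac18h_t^2\varphi'''(x)
+O(g_t^2+|g_th_t|+|h_t|^3).
\]
On summing over $T$ the linear terms vanish, and the remainders give $o(n^{1/2}(1+\Lambda))$. With
\eqref{unif} and \eqref{h2} this proves \eqref{A1} for $\tilde Y_t$. It passes to $\e_t^*$ by
monotonicity and the asymptotic equicontinuity of the empirical process of the $z_t$.

The first two terms of \eqref{A2} are covered by Lemma \ref{stein}. For the third,
\[
\sum_S(Y_t-\xi_t)^2\le2|R(\hat u)-R(u^0)|^2+2\sum_SR_t(u^0)^2\prec\eta^2n^{1/2},
\]
while $m\to0$, $\sigma\to1$ and $\sum_S\xi_t^2=O_P(n^{1/2})$.

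\smallskip
{\em Step 2: the mean of the residuals.} Since $\sum_{t=1}^n\hat u_t=0$,
\[
\sum_{t=1}^n\hat\e_t=-\sum_{j=1}^p\hat\beta_j\sum_{k=1}^j(u_{1-k}-u_{n+1-k}).
\]
The Fourier transform in $j$ of the inner sum is
$\sum_{k\le p}(u_{1-k}-u_{n+1-k})\sum_{j=k}^pe^{ij\theta}$. Its second moment is
$O(p\,\ell_p(\theta)^2)$, so its $L^1$ norm in $\theta$ is $O_P(p^{1/2}\log n)$. Also
$\|\hat{\bm\beta}\|_*=O_P(1)$ by Condition (ii), \eqref{approx} and \eqref{dstar}. Parseval's identity
gives
\begin{equation}\label{mean}
\sum_{t=1}^n\hat\e_t=O_P(p^{1/2}\log n)=o_P(n^{1/2}).
\end{equation}

\smallskip
{\em Step 3: the expansion.} At $s=\Phi(x)$ the process $V_n$, respectively $\tilde V_n$, equals
\begin{equation}\label{proc}
|J|^{-1/2}\sum_J\big[I(\e_t^*\le\mu_*+s_*x)-\Phi(x)\big],\qquad
s_*^2=|J|^{-1}\sum_J(\e_t^*-\mu_*)^2 .
\end{equation}
For $\tilde V_n$, $\mu_*$ is the mean of the $\e_t^*$ over $J$. For $V_n$ it differs from this mean by
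$o_P(n^{-1/2})$, by \eqref{mean}. Since $|S|/n^{1/2}\to1$ in probability, \eqref{A2} and the law of
large numbers for $(\xi_t)_{t\in S}$ give
\begin{align*}
n^{1/2}\mu_*&=n^{-1/2}\sum_Tz_t+o_P(1),\\
n^{1/2}(s_*^2-1)&=n^{-1/2}\sum_T(z_t^2-1)+\sigma_H^2-1+o_P(1).
\end{align*}
They also show that the empirical d.f.\ $H_n$ of $((\e_t^*-\mu_*)/s_*)_{t\in S}$ tends to $H$ in the
L\'evy metric, in probability. Define
\[
V_n^\circ(\Phi(x))=n^{-1/2}\sum_T\big[I(z_t\le x)-\Phi(x)+\varphi(x)z_t
+\tfrac12x\varphi(x)(z_t^2-1)\big].
\]
The set $T$ is independent of the $z_t$ and $|T|/n\to1$ in probability, so $V_n^\circ\to V$ by
Donsker's theorem. Split the sum in \eqref{proc} into sums over $T$ and $S$. To the first apply
\eqref{A1}, asymptotic equicontinuity, and Taylor's formula for $\Phi(\mu_*+s_*x)$. We find that,
uniformly in $x$, the process \eqref{proc} equals
\begin{equation}\label{final}
V_n^\circ(\Phi(x))+\tfrac12(\sigma_H^2-1)x\varphi(x)+H_n(x)-\Phi(x)+\Lambda\varphi'''(x)
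+o_P(1+\Lambda).
\end{equation}
If $H$ is continuous, then $\sup|H_n-H|\to0$ in probability. This proves Theorem 1(a) and the last
assertion of Theorem 2.

By Theorem 1(b), $\lambda_n\to0$ if $p=o(n^{9/10})$. Otherwise $\lambda_n\to\lambda\in(0,\infty]$ along
a subsequence. Along it $V_n$ either has the limit $V+\delta+\lambda\psi$ or is not tight. This
completes the proof of Theorem 1.

\smallskip
{\em Step 4: the statistics.} For arbitrary $H$ we still have $\int(H_n-H)^2d\Phi\to0$ in probability.
If the L\'evy distance between $H_n$ and $H$ is less than $\epsilon$, then for every bounded function
$f$
\[
\big|\sup|f+H_n|-\sup|f+H|\big|\le\epsilon+\sup_{|x-x'|\le\epsilon}|f(x)-f(x')| .
\]
When $\Lambda$ is bounded, the explicit terms of \eqref{final} other than $H_n$ are asymptotically
equicontinuous. So $H_n$ may be replaced by $H$ in both statistics. When $\lambda_n\to\infty$,
\eqref{final} shows that $V_n/\lambda_n\to\psi$ uniformly, in probability. Corollary 1 and Theorem 2
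follow.

For Corollary 2 we have $\delta=0$. By Corollary 1 and a subsequence argument, it suffices to show
that $\pi(\lambda)=P(V+\lambda\psi\in\mathcal A)$ is strictly decreasing for $\lambda\ge0$. Here
$\mathcal A$ is the acceptance region, a closed centred ball in $C[0,1]$ or $L^2[0,1]$. By Anderson's
inequality \cite{An} the function $\pi$ is nonincreasing. Moreover $\pi(0)=1-\alpha$ and
$\pi(\infty)=0$. The covariance of a summand of $V_n^\circ$ with $z_t^4-6z_t^2+3$ is $\varphi'''(x)$.
Hence $V$ has the law of $V'+\mathcal N\psi/\sqrt{24}$, with $\mathcal N$ standard normal and
independent of $V'$. Thus $\pi$ is the convolution of a bounded function with a Gaussian density. It is
therefore real analytic, and cannot be constant on an interval.

\smallskip
{\em Step 5: bounded $p$ and an arbitrary estimator.} Relation \eqref{mean} still holds, and
$\lambda_n\to0$. Put $\e_t^*=\e_t-(\hat{\bm\beta}-\bm\beta)^TU_t$, where $U_t=U_t(u)$. This differs from
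$\hat\e_t$ by a quantity independent of $t$. So it suffices to check \eqref{A1} with $\Lambda=0$, and
\eqref{A2}. A computation of moments gives
\[
\sum_TU_t=O_P(n^{1/2}),\qquad\sum_TU_tz_t=O_P(n^{1/2}),\qquad\sum_{t=1}^n|U_t|^2=O_P(n).
\]
These bounds imply \eqref{A2}. They also show that $\sum_T[\Phi(x+g^TU_t)-\Phi(x)]=O_P(1)$, uniformly
in $x$ and $|g|\le Cn^{-1/2}$. For fixed $x$ and $g$,
\[
\sum_T\big[I(z_t\le x+g^TU_t)-\Phi(x+g^TU_t)-I(z_t\le x)+\Phi(x)\big]
\]
is a martingale with bounded increments and predictable variation at most
$\sum_t|g^TU_t|\prec n^{1/2}$. By Rosenthal's inequality it is $\prec n^{1/4}$. Take the grid in $x$
from Lemma \ref{stein} and a grid of mesh $n^{-2}$ in $g$, which has polynomial size because $p$ is
bounded. Since $\max_t|U_t|\le n$ with probability tending to one, monotonicity gives \eqref{A1}.
\qed

\medskip
{\bf Remark.} Suppose that the data follow an $AR(\infty)$ model with $\sum_j|\beta_j|<\infty$ and
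$1-\sum_j\beta_j\zeta^j\ne0$ for $|\zeta|\le1$. Let $p\le n^{1-\epsilon_0}$ lags be fitted by least
squares, where $\sum_{j>p}|\beta_j|=O(n^{-4})$. This covers causal invertible ARMA models with
$p/\log n\to\infty$. The centred data are within Euclidean distance $O_P(n^{-7/2})$ of those generated
by the truncated model from the same innovations. By Lemma \ref{inputs}, the least singular value of
$U(\hat u)$ in the truncated model is at least $cn^{1/2}$ with probability tending to one. So the two
vectors of residuals differ by $O_P(n^{-3})$. This does not affect \eqref{A1}, \eqref{A2} or
\eqref{mean}, and all the results remain valid, with $Q$ the truncated polynomial.

\end{document}
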